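# Near-linear Iteration Bounds for a Warm-started Active-set Method in Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Bach gave an active-set algorithm for total variation denoising with a general submodular function. It alternates isotonic regression with submodular minimization on the blocks of an ordered partition, and it can be started from any partition. For such warm starts they proved finite termination. We show that the unmodified algorithm stops after $O(n\log^2 n)$ iterations on a ground set of size $n$, for every start and all real data. It is therefore strongly polynomial. We also quantify the benefit of a good start. If the input has changed by at most $\delta$ per coordinate since the previous solve, then $O(\kappa\log^2(2\kappa))$ iterations suffice, where $\kappa$ is the largest number of entries of the solution in an interval of length $2\delta$. Every minimization then involves at most $4\kappa$ elements. Both iteration bounds are tight for this algorithm up to the logarithmic factors.

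## 1. Introduction

Let $F$ be a submodular function on $V=\{1,\dots,n\}$ with $F(\varnothing)=0$, let $f$ be its Lovász extension, and let $u\in\mathbb R^n$. We study the total variation (TV) denoising problem

$$\min_{w\in\mathbb R^n}\ f(w)-u^\top w+\tfrac12\|w\|_2^2,\tag{1}$$

whose solution we denote by $w^*$. Solving it amounts to projecting $u$ onto the base polytope of $F$. Proximal methods and decomposition methods for submodular function minimization (SFM) solve long sequences of such problems with slowly changing inputs.

The active-set algorithm of Kumar and Bach (2017, Section 3.4) is designed for this situation, since it can start from the level sets of the previous solution. Their convergence theorem shows that the objective decreases strictly. This bounds the number of iterations by the number of ordered partitions, which is $n^{\Theta(n)}$. The difficulty is that merging blocks can undo earlier splits.

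*Relationship with existing work.* From the one-block partition no merges occur, and the algorithm is the divide-and-conquer method of Fujishige (1980) and Groenevelt (1991), which takes at most $n$ iterations. Bisection gives accuracy $\varepsilon$ in a number of rounds logarithmic in $1/\varepsilon$ (Jegelka et al., 2013), and Kumar et al. (2019) save oracle calls by constraining the range of $w$. These methods begin with an SFM problem on all of $V$.

For warm starts, Moondra et al. (2021) recover level sets of the new solution wherever the old solution has a gap larger than a constant multiple of the perturbation. Han and Curtis (2015) analyze a warm-started active-set method for isotonic regression. Sakaue and Oki (2022) bound steepest descent on integer lattices by the error of a prediction. We know of no earlier polynomial bound for the algorithm of Kumar and Bach from a general start.

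To remove the dependence on the data we count the scales at which the error can lie. This idea comes from analyses of the discrete Newton method (Radzik, 1992; Goemans et al., 2017). The new ingredient is Lemma 4, which shows that one scale costs roughly the number of elements that matter at that scale, even though the blocks may be far larger.

*Contributions.* We prove three results, which hold however the oracle breaks ties.

- From any ordered partition, the algorithm finds $w^*$ exactly in $O(n\log^2(2n))$ iterations (Theorem 5).
- From the solution for an input $u'$ with $\|u-u'\|_\infty\le\delta$, it takes $O(\kappa\log^2(2\kappa))$ iterations on blocks of size at most $4\kappa$ (Theorem 6). This bound does not involve $n$ and assumes no large gaps in the solution.
- Some warm starts take more than $n/2$ iterations, and some take exactly $\kappa$ (Proposition 7).

## 2. Review of Submodular Analysis

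We write $x(S)=\sum_{j\in S}x_j$, $G=F-u$ and $G_\lambda(S)=G(S)-\lambda|S|$.

*Minimum-norm base.* The vector $x^*=-w^*$ is the minimum-norm point of the base polytope of $G$. By a theorem of Fujishige (1980; see also Bach, 2013), it is the unique vector such that

$$x^*(S)\le G(S)\ \text{ for all }S\subseteq V,\quad\text{with equality for every }S^*(\lambda):=\{j:x^*_j\le\lambda\}.\tag{2}$$

We call the sets $S^*(\lambda)$, $\lambda\in\mathbb R$, *optimal sets*. They form a chain from $\varnothing$ to $V$, and $S^*(\lambda)$ minimizes $G_\lambda$.

*The optimal polygon.* Let $H^*(p)$ be the sum of the $p$ smallest entries of $x^*$, interpolated linearly on $[0,n]$. This function is convex. By (2), $G(S)\ge H^*(|S|)$ for all $S$, and the vertices of the graph of $H^*$ are the points $(|S|,G(S))$ with $S$ optimal.

*Minors and complements.* If $S\subset S'$ are optimal sets, then (2) shows that the minor $T\mapsto G(S\cup T)-G(S)$ on $S'\setminus S$ has the restriction of $x^*$ as its minimum-norm base. It also shows that the submodular function $\bar G(T)=G(V\setminus T)-G(V)$ has minimum-norm base $-x^*$.

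## 3. Ordered Partitions and Convex Polygons

### 3.1 Active-set Algorithm

We identify an ordered partition $(A_1,\dots,A_q)$ with the chain of sets $B_i=A_1\cup\dots\cup A_i$, where $B_0=\varnothing$. Isotonic regression computes the slopes of a lower convex envelope (Barlow et al., 1972). Iteration $t=0,1,\dots$ of the algorithm of Kumar and Bach can therefore be written as follows.

1. **Merge.** Let $H_t$ be the lower convex envelope of the points $(|B|,G(B))$ of the current chain. Keep only the sets at its vertices, and call the resulting chain $\mathcal C_t$.
2. **Check.** Consecutive sets $B\subset B'$ of $\mathcal C_t$ bound a *block* $B'\setminus B$ with *slope* $\sigma=(G(B')-G(B))/|B'\setminus B|$. For each block, use the SFM oracle to find a minimizer $C$ of $G_\sigma$ subject to $B\subseteq C\subseteq B'$. We call $C$ the *split* and $\varepsilon=G_\sigma(B)-G_\sigma(C)\ge0$ the *depth* of the block.
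3. **Split.** Stop if all depths are zero. Otherwise add the splits of positive depth to the chain.

Adding a split of depth zero would change nothing, because the next merge would remove it. The iterate is $w_t=-x_t$, where $x_t$ equals the slope on each block. After termination we regard the run as constant.

Complementing all sets turns a run for $G$ into a run for $\bar G$. This is what we mean below by "symmetry".

### 3.2 Measuring the Error

We have $H^*\le H_{t+1}\le H_t$. Define

$$D_t=H_t-H^*,\qquad e_t=\max_{[0,n]}D_t .$$

The function $D_t$ is convex between the sizes of consecutive optimal sets, so $e_t$ is attained at the size of an optimal set. A set $S$ *cuts* a block if it contains some but not all of its elements.

**Lemma 1.**

(a) If a block has depth $\varepsilon>0$, lower end of size $p$ and split of size $c$, then
$$H_t(z)-H_{t+1}(z)\ge\varepsilon\,\frac{z-p}{c-p}\qquad(p\le z\le c).$$

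(b) For every $S\subseteq V$, $H_t(|S|)-G(S)$ is at most the total depth of the blocks cut by $S$.

(c) If $B$ minimizes $G_\lambda$ over $\mathcal C_t$, then
$$\sum_{j\in B\triangle S^*(\lambda)}|x^*_j-\lambda|\ \le\ G_\lambda(B)-G_\lambda(S^*(\lambda))\ \le\ e_t .$$

*Proof.* (a) On $[p,c]$, $H_t$ is affine and $H_{t+1}$ is convex. Their difference is at least $0$ at $p$ and at least $\varepsilon$ at $c$.

(b) Let $A_i=B_i\setminus B_{i-1}$ be the blocks. As in Kumar and Bach (2017, Section 3.3), submodularity gives
$$G(S)=\sum_i\big[G(S\cap B_i)-G(S\cap B_{i-1})\big]\ge\sum_i\big[G(B_{i-1}\cup(S\cap A_i))-G(B_{i-1})\big].$$
The $i$th term on the right is at least $\sigma_i|S\cap A_i|-\varepsilon_i$. It equals $\sigma_i|S\cap A_i|$ if $A_i$ is not cut. Finally, $x_t(S)\ge H_t(|S|)$, since the latter is the sum of the $|S|$ smallest entries of $x_t$.

(c) The first inequality follows from (2). The second follows from $G_\lambda(B)=\min_p(H_t(p)-\lambda p)$ by taking $p=|S^*(\lambda)|$. ∎

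*Certificates of optimality.* Both ends of a block of slope $\sigma$ minimize $G_\sigma$ over $\mathcal C_t$. Each element of the block lies in the symmetric difference of $S^*(\sigma)$ with one of these ends. Hence (c), together with (b) for optimal sets, gives

$$\|w_t-w^*\|_\infty\le e_t\le\sum_i\varepsilon_i.\tag{3}$$

Each depth is at most $e_t$ by (a). So the algorithm stops exactly when $e_t=0$.

*Cells.* An optimal set in $\mathcal C_t$ stays in all later chains, because a convex function that lies above $H^*$ and touches it at a vertex has a vertex there. The optimal sets in $\mathcal C_t$ divide $V$ into parts, which we call *cells*. From time $t$ on, the algorithm runs independently on the minor of each cell, and the error function of that run is the restriction of the original one.

Applying (c) at the midpoint of a gap gives the following rule, similar to the inference rules of Moondra et al. (2021).

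> **Gap rule.** If two consecutive distinct values of $x^*$ differ by more than $2e_t$, then the optimal set that separates them belongs to $\mathcal C_t$.

**Lemma 2.** For all $t$, $e_{t+2n}\le e_t/2$.

*Proof.* By (3) and Lemma 1(a), $e_s\le\sum_{c=1}^{n-1}(D_s(c)-D_{s+1}(c))$. Summing over $t\le s<t+2n$ gives $2n\,e_{t+2n}\le n\,e_t$. ∎

### 3.3 Propagation Along the Chain

The gain available by enlarging a set $S$ at level $\lambda$ is

$$a_\lambda(S)=G_\lambda(S)-\min_{T\supseteq S}G_\lambda(T).$$

It is nonnegative and nondecreasing in $\lambda$, and $a_\lambda(V)=0$.

**Lemma 3.** Consider a block with ends $B\subset B'$, split $C$, depth $\varepsilon$ and slope $\sigma\ge\lambda$.

(a) $a_\lambda(C)\le a_\lambda(B')$.

(b) If $a_\lambda(B)>a_\lambda(B')$, then $\varepsilon\ge(\sigma-\lambda)+a_\lambda(B)-a_\lambda(B')$.

*Proof.* For any $T$, submodularity gives
$$G_\lambda(T)\ge G_\lambda(T\cap B')+G_\lambda(T\cup B')-G_\lambda(B')\ge G_\lambda(T\cap B')-a_\lambda(B').$$
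Hence, for $S\subseteq B'$,
$$a_\lambda(S)-a_\lambda(B')\le\max_{S\subseteq T\subseteq B'}\big[G_\sigma(S)-G_\sigma(T)-(\sigma-\lambda)|T\setminus S|\big].$$
For $S=C$ the maximum is zero. For $S=B$ the bracket is zero at $T=B$, and at most $\varepsilon-(\sigma-\lambda)$ elsewhere. ∎

A set with small gain nearly contains the lower optimal sets. Indeed, let $S^*$ be an optimal set on which $x^*\le\rho$, let $S$ be any set, and put $r=|S^*\setminus S|$. Submodularity and (2) give

$$\lambda r-a_\lambda(S)\ \le\ G(S^*\cup S)-G(S)\ \le\ G(S^*)-G(S^*\cap S)\ \le\ \rho r.\tag{4}$$

In particular,

$$a_\lambda(S)=0\quad\Longrightarrow\quad\{j:x^*_j<\lambda\}\subseteq S.\tag{5}$$

## 4. Arbitrary Starting Partitions

Lemma 2 spends $2n$ iterations on each halving of the error. We first show that a cluster of nearly equal entries of $x^*$ need not be paid for. We then sum over the scales of the error.

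### 4.1 Halving the Error at One Scale

Let $\ell=1+\lfloor\log_2n\rfloor$, the number of powers of two in $[1,n]$.

**Lemma 4.** Let $\eta,\theta>0$ satisfy
$$e_{t_0}\le\eta,\qquad\sum_{j:\,|x^*_j|<\theta}|x^*_j|\le\eta/4 .$$
Put $k=|\{j:|x^*_j|\ge\theta\}|$ and $m=\lceil8\eta/\theta\rceil$. Then $e_t\le\eta/2$ after $O(k+m\ell^2)$ further iterations.

*Proof.* Let $N=n-k$. If $N<m$, then $n<k+m$ and Lemma 2 suffices. Assume $N\ge m$, and consider only times $t\ge t_0$.

*Coordinates.* Let $Q=S^*(-\theta)$, and define the *position* of a set $S$ to be $|S|-|Q|$. On $[|Q|,|Q|+N]$ the slopes of $H^*$ are the entries with $|x^*_j|<\theta$, so $H^*$ varies by at most $\eta/4$ there. Let $\mu$ be its minimum on that interval, and put
$$h_t(p)=H_t(|Q|+p)-\mu .$$
Then $0\le h_t\le2\eta$ on $[0,N]$. At any fixed position, the total decrease of $h_t$ over time is at most $\eta$.

Convexity gives two bounds on the slopes of $h_t$.

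- For $0<P\le N$, the left slope at $P$ and all slopes to its right are at least $-2\eta/P$.
- All slopes to the left of $0$ are at most $2\eta/N\le\theta/4$.

Fix $\lambda=-\theta/2$ and write $a=a_\lambda$. By the first bound with $P=m$, a block whose upper end has position at least $m$ has slope at least $-\theta/4=\lambda+\theta/4$.

*Step 1: a front that only moves left.* Call a number $\tau>0$ *live* at time $t$ if some set of $\mathcal C_t$ with position at least $m$ has $a>\tau$. In that case let $B$ be the largest such set and let $B'$ be its successor, which exists because $a(V)=0$. We call the block between them the *front* of $\tau$. Write $p_t$ for the position of $B$ and $c_t$ for the position of the split. We have $a(B')\le\tau<a(B)$, so by Lemma 3(b) the front has depth

$$\varepsilon\ge\theta/4+a(B)-a(B').\tag{6}$$

If $\tau$ is live at time $t+1$, then it is live at time $t$, and

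$$p_{t+1}\le p_t.\tag{7}$$

To see this, take $S\in\mathcal C_{t+1}$ with position at least $m$ and $a(S)>\tau$. Either $S\in\mathcal C_t$, or $S$ is the split of a block at time $t$. In the second case that block has slope above $\lambda$, so its upper end has $a>\tau$ by Lemma 3(a). In both cases $\mathcal C_t$ contains a superset of $S$ with $a>\tau$.

*Step 2: some small $\tau$ is not live for long.* We divide the live times into three types.

(i) *Times with $c_t>N$.* At a given time, a block can be the front only for $\tau\in[a(B'),a(B))$. If it is a front at all, this interval has length at most its depth, by (6). By Lemma 1(a), the depth is at most the decrease of $h_t$ at the split. There are at most $k$ integer positions above $N$, and each decreases by at most $\eta$ in total. So the number of times of type (i), integrated over $\tau>0$, is at most $k\eta$. We may therefore fix $\tau\in(0,\eta/24]$ with at most $24k$ times of this type.

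(ii) *Times with $4p_t\le c_t\le N$.* We use an elementary fact:

$$\text{if }c\ge1,\ p\le c/4,\text{ and }z\text{ is the power of two in }(c/2,c],\text{ then }\ \frac{z-p}{c-p}\ge\frac13.\tag{8}$$

By (6), (8) and Lemma 1(a), each time of type (ii) decreases $h_t$ by at least $\theta/12$ at some power of two. There are thus at most $12\eta\ell/\theta\le2m\ell$ such times.

(iii) *Times with $c_t\le N$ and $c_t<4p_t$.* Classify these by the powers of two $P$ and $L$ for which
$$P\le p_t<2P,\qquad L\le c_t-p_t<2L .$$
Fix one of the at most $\ell^2$ classes, and put
$$z_t=p_t+L,\qquad g_t(z)=h_t(z)+2\eta z/P .$$
The function $g_t(z)$ is nonincreasing in $t$, and it is nondecreasing in $z$ on $[P,N]$ by the first slope bound. For times in the class we have $P\le z_t\le\min(N,8P)$, so $0\le g_t(z_t)\le18\eta$.

Let $t<t'$ belong to the class. Then $z_{t'}\le z_t$ by (7). Since $L>(c_t-p_t)/2$, Lemma 1(a) and (6) give
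$$g_{t'}(z_{t'})\le g_{t+1}(z_t)\le g_t(z_t)-\theta/8 .$$
The class therefore has at most $1+144\eta/\theta\le19m$ members.

The live times form an initial interval. So after at most $24k+21m\ell^2$ iterations, and at all later times, every chain set with position at least $m$ has $a\le\eta/24$.

*Step 3: the error at positions $p\le0$.* At such a time, let $B$ be the smallest set of $\mathcal C_t$ with position at least $m$. Let $E_t$ be the total depth of the blocks contained in $B$. Take an optimal set $S^*\subseteq Q$ and put $r=|S^*\setminus B|$. Inequality (4) with $\rho=-\theta$ gives
$$\theta r/2\le a(B),\qquad G(S^*\cap B)\le G(S^*)+2a(B).$$
We now use the second slope bound, and then Lemma 1(b) for the set $S^*\cap B$:
$$H_t(|S^*|)\le H_t(|S^*\cap B|)+\frac{\theta r}4\le G(S^*)+E_t+\frac52a(B)\le H^*(|S^*|)+E_t+\frac\eta8.\tag{9}$$

It remains to find a time at which $E_t$ is small. Let $J$ be the set of integer positions that are less than $4m$ or are powers of two. Then $|J|\le k+4m+\ell$. Consider a block of depth $\varepsilon>0$ contained in $B$. Its lower end has position $p<m$. Let $c$ be the position of its split.

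- If $c<4m$, then $h_t$ decreases by at least $\varepsilon$ at $c\in J$.
- If $c\ge4m$, then by (8) it decreases by at least $\varepsilon/3$ at a power of two in $(p,c]$.

These positions are interior to their blocks, so they are distinct. Hence $\sum_{z\in J}h_t(z)$ decreases by at least $E_t/3$, and the sum of $E_t$ over time is at most $3|J|\eta$. Within $24|J|$ iterations there is thus a time with $E_t\le\eta/8$.

At that time, (9) gives $D_t\le\eta/4$ at the size of every optimal subset of $Q$. By convexity between these sizes, $D_t\le\eta/4$ on $[0,|Q|]$, and this persists at later times.

*Step 4: the remaining positions.* By symmetry, $D_t\le\eta/4$ on $[|Q|+N,n]$ after $O(k+m\ell^2)$ iterations as well. On $[|Q|,|Q|+N]$, the convex function $H_t$ is at most the larger of its two end values, while $H^*$ varies by at most $\eta/4$. So $D_t\le\eta/2$ there. ∎

### 4.2 Proof of Convergence

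**Theorem 5.** For every submodular $F$, every $u\in\mathbb R^n$ and every initial ordered partition, the active-set algorithm returns $w^*$ after $O(n\log^2(2n))$ iterations.

*Proof.* Fix an element $j_0$. Adding a multiple of $|S|$ to $G$ changes neither the chains nor $D_t$, so we may assume $x^*_{j_0}=0$. Let $\bar e_t$ be the maximum of $D_t$ over the interval of the cell that contains $j_0$ at time $t$. This quantity is nonincreasing. Since $j_0$ is arbitrary, it suffices to show that it is positive for $O(n\ell^2)$ iterations.

For $\eta\in\{2^i:i\in\mathbb Z\}$, let *phase $\eta$* consist of the times with $\eta/2<\bar e_t\le\eta$. Consider a nonempty phase, and let $U$ be the cell of $j_0$ at its first time. It has two properties.

- By the gap rule for the minor on $U$, consecutive distinct values of $x^*$ on $U$ differ by at most $2\eta$. In particular, $|x^*_j|\le2n\eta$ on $U$.
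- We have $\sum_{j\in U}|x^*_j|>\eta/2$. Indeed, $H_t$ is convex and agrees with $H^*$ at the ends of the cell, so $\bar e_t$ is at most the variation of $H^*$ over the cell.

*Choice of $\theta$.* Let $y_1\le\dots\le y_n$ be the numbers $|x^*_j|$, $j\in V$, in sorted order, and let $Y_i=y_1+\dots+y_i$ with $Y_0=0$. Define a positive nondecreasing function on $[0,Y_n)$ by $y(s)=y_i$ for $Y_{i-1}\le s<Y_i$. Then

$$\int_0^{Y_n}\frac{ds}{y(s)}\le n.\tag{10}$$

Put $\theta_\eta=y(\eta/4)$, which is defined because $Y_n>\eta/2$. By construction, $\theta_\eta>\eta/(4n)$, and the numbers $|x^*_j|$ below $\theta_\eta$ sum to at most $\eta/4$. Lemma 4, applied to the minor on $U$, bounds the length of the phase by $O(k_\eta+m_\eta\ell^2)$, where
$$k_\eta=|\{j\in U:|x^*_j|\ge\theta_\eta\}|,\qquad m_\eta=\lceil8\eta/\theta_\eta\rceil .$$
We sum these quantities over the nonempty phases.

*The sum of the $k_\eta$.* An element counted by $k_\eta$ satisfies $\eta/(4n)<|x^*_j|\le2n\eta$. For each element this holds for at most $1+\log_2(8n^2)$ values of $\eta$. Hence $\sum_\eta k_\eta=O(n\ell)$.

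*The sum of the $m_\eta$.* By the second property, $U$ contains an entry of absolute value at least $\theta_\eta$. Move from $0$ towards this entry through consecutive values of $x^*$ on $U$. The first value of magnitude at least $\theta_\eta$ follows one of magnitude at most $\eta/4$, and the step between them is at most $2\eta$. Thus $\theta_\eta\le9\eta/4$, and
$$m_\eta\le\frac{11\eta}{\theta_\eta}\le88\int_{\eta/8}^{\eta/4}\frac{ds}{y(s)} .$$
These intervals of integration have disjoint interiors, so (10) gives $\sum_\eta m_\eta\le88n$.

The phases therefore have total length $O(n\ell^2)$. ∎

## 5. Warm Starts from a Nearby Problem

### 5.1 A Bound Independent of the Ground Set

Suppose that (1) has been solved for an input $u'$ with $\|u-u'\|_\infty\le\delta$, where $\delta>0$, and let $w'$ be its solution. Define

$$\kappa=\max_{\lambda\in\mathbb R}\big|\{j:|w^*_j-\lambda|\le\delta\}\big|.$$

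The algorithm is given neither $\delta$ nor $\kappa$.

**Theorem 6.** Start the algorithm from the level sets of $w'$, ordered by decreasing value. Then:

(a) every block passed to the oracle has at most $4\kappa$ elements;

(b) $\|w_t-w^*\|_\infty\le e_t\le\kappa\delta\,2^{-\lfloor t/(28\kappa)\rfloor}$;

(c) the algorithm returns $w^*$ after $O(\kappa\log^2(2\kappa))$ iterations.

*Proof.* The initial chain consists of the sets $S'(\lambda)=\{j:-w'_j\le\lambda\}$. Since $S'(\lambda)$ minimizes $F(S)-u'(S)-\lambda|S|$, we have

$$G_\lambda(S'(\lambda))\le G_\lambda(T)+\delta\,|T\triangle S'(\lambda)|\qquad\text{for all }T\subseteq V.\tag{11}$$

Taking $T\supseteq S'(\lambda)$ shows that $a_{\lambda-\delta}(S'(\lambda))=0$. By (5) and symmetry,

$$\{j:x^*_j<\lambda-\delta\}\subseteq S'(\lambda)\subseteq\{j:x^*_j\le\lambda+\delta\}.\tag{12}$$

Hence $|S'(\lambda)\triangle S^*(\lambda)|\le\kappa$. Every $H_t$ lies on or below the points of the initial chain, so (11) gives

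$$\min_p\big(H_t(p)-\lambda p\big)\le G_\lambda(S^*(\lambda))+\kappa\delta\qquad\text{for all }t,\lambda.\tag{13}$$

For a given $p$, choose $\lambda$ to be a slope of $H_0$ at $p$. Since $G_\lambda(S^*(\lambda))\le H^*(p)-\lambda p$, we obtain $e_0\le\kappa\delta$.

*Blocks stay small.* Let $S$ be either end of a block of slope $\sigma$. By (13) and the first inequality of Lemma 1(c),
$$\sum_{j\in S\triangle S^*(\sigma)}|x^*_j-\sigma|\le\kappa\delta .$$
By the definition of $\kappa$, at most $\kappa$ terms are at most $\delta$. By the bound on the sum, at most $\kappa$ terms are larger. Thus

$$|S\triangle S^*(\sigma)|\le2\kappa.\tag{14}$$

Applying this to both ends proves (a).

*Errors stay local.* We claim that every set $S$ that occurs in a chain admits a number $\nu$ with
$$a_\nu(S)=0,\qquad|\{j:x^*_j<\nu\}|\ge|S|-3\kappa .$$
For $S=S'(\lambda)$, take $\nu=\lambda-\delta$ and use (12). Next let $C$ be the split of a block of slope $\sigma$ whose upper end $B'$ admits $\nu'$, and take $\nu=\min(\sigma,\nu')$. Lemma 3(a) gives $a_\nu(C)\le a_\nu(B')=0$. If $\nu=\nu'$, the cardinality condition is inherited from $B'$. If $\nu=\sigma$, it follows from (14), because
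$$|\{j:x^*_j<\sigma\}|\ge|S^*(\sigma)|-\kappa\ge|B'|-3\kappa .$$
This proves the claim.

Optimal sets are nested, so by (5) a chain set $S$ contains every optimal set of size at most $|S|-3\kappa$. By symmetry, it is contained in every optimal set of size at least $|S|+3\kappa$. Consequently, if an optimal set $S^*$ cuts a block with ends $B\subset B'$, then $|B|<|S^*|+3\kappa$ and $|B'|>|S^*|-3\kappa$. By (a), the size of its split differs from $|S^*|$ by less than $7\kappa$.

Parts (a) and (b) of Lemma 1 now give, for $p=|S^*|$,
$$D_s(p)\le\sum_{c\,:\,|c-p|<7\kappa}\big(D_s(c)-D_{s+1}(c)\big),$$
where $c$ ranges over integers in $[0,n]$. Summing over $t\le s<t+28\kappa$ gives $28\kappa\,D_{t+28\kappa}(p)\le14\kappa\,e_t$. Thus $e_{t+28\kappa}\le e_t/2$, which with (3) proves (b).

*Exact termination.* After $28\kappa\lceil\log_2\kappa^2\rceil$ iterations we have $e_t\le\delta/\kappa$. Any $\kappa+1$ consecutive entries of the sorted vector $x^*$ span more than $2\delta$, so two neighbors among them differ by more than $2\delta/\kappa\ge2e_t$. By the gap rule, every cell now has at most $\kappa$ elements. The cells evolve simultaneously and independently, so Theorem 5 applied to each of them proves (c). ∎

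### 5.2 Lower Bound

**Proposition 7.** For all integers $r\ge1$ and $n\ge2r$, there is an instance of Theorem 6 with $\kappa=r+1$ on which the algorithm takes exactly $r+1$ iterations.

*Proof.* We make the algorithm imitate odd-even transposition sort. Take $F=0$, so that $x^*=-u$. For $1\le i\le r$, introduce elements $\alpha_i$ and $\beta_i$ with
$$-u_{\alpha_i}=i,\qquad-u_{\beta_i}=2r+i,\qquad-u'_{\alpha_i}=-u'_{\beta_i}=r+i .$$
Give any remaining elements the values $6r,9r,12r,\dots$ in both $-u$ and $-u'$. They stay as singleton blocks at the end, and we omit them. With $\delta=r$ we have $\kappa=r+1$.

We claim that, for $0\le t\le r$, the blocks of $\mathcal C_t$ are
$$\{\alpha_1\},\dots,\{\alpha_t\},\quad\{\beta_1,\alpha_{t+1}\},\dots,\{\beta_{r-t},\alpha_r\},\quad\{\beta_{r-t+1}\},\dots,\{\beta_r\}.$$
The slopes in this list increase strictly, because the $i$th pair has slope $r+i+t/2\in(r,2r]$. For $t=0$ the list is the initial partition.

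If $t<r$, each pair has a unique split, which puts $\alpha_{t+i}$ before $\beta_i$. For $i<r-t$, the element $\beta_i$ is then followed by the smaller element $\alpha_{t+i+1}$. Pooling these adjacent violators produces the list for $t+1$, whose slopes increase strictly. This proves the claim. The algorithm stops at $t=r$. ∎

Taking $r=\lfloor n/2\rfloor$ gives more than $n/2$ iterations.

### 5.3 Discussion

*Running time.* An iteration consists of one linear-time isotonic regression and SFM problems on disjoint blocks. Each slope is a difference of two values of $G$ divided by an integer at most $n$, so the numbers do not grow. With a strongly polynomial SFM routine, such as that of Iwata et al. (2001), the whole algorithm is strongly polynomial.

If SFM on $b$ elements costs $O(b^\gamma)$ operations and evaluations, with $\gamma\ge1$, then Theorem 6 gives a total cost of $O(n\kappa^\gamma\log^2(2\kappa))$.

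*Comparison with a cold start.* Suppose that the entries of $w^*$ are equally spaced at distance $\delta$, so that $\kappa\le3$. The warm start finishes in $O(1)$ iterations with $O(n)$ evaluations of $F$. Divide-and-conquer needs at least $\log_2n$ iterations, the first of which is an SFM problem on all $n$ elements. The gaps of $w'$ are at most $3\delta$ here, so the gain does not come from well-separated level sets. For an arbitrary start, Theorem 5 stays within a factor $O(\log^2n)$ of the cold-start bound $n$.

*Integer data.* Suppose that $G$ takes integer values in $[-M,M]$, with $M\ge1$. Then $e_0\le2M$. A positive $e_t$ is at least $1/n$, because at the size of an optimal set $H^*$ is an integer and $H_t$ is a fraction with denominator at most $n$. Lemma 2 thus gives the further bound $O(n\log(2nM))$, which is $O(n\log n)$ for polynomially bounded values.

*Decomposable problems.* Kumar and Bach use this algorithm for the warm-started projections inside alternating projections, averaged alternating reflections and Dykstra's method. Theorems 5 and 6 apply to each of these projections. They do not cover the separate active-set algorithm that those authors give for a pair of partitions.

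## 6. Conclusion

The active-set algorithm for submodular TV denoising terminates in a nearly linear number of iterations from every start. After a perturbation of the input, its iteration count and block sizes depend only on how densely the entries of the solution are packed at the scale of the perturbation. Two questions remain open: whether the factor $\log^2n$ between Theorem 5 and Proposition 7 can be removed, and whether the two-partition algorithm is polynomial.
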